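\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\epi}{\widetilde{\mathrm{epi}}}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of asymptotic convexity for wide and shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Borkar and Pandit states that the optimal parameters of a wide and shallow network approach the minimizers of a convex function. We prove it in a few lines by showing that they lie in this set at every width. A separate elementary argument gives the accompanying convergence of epigraphs, with an explicit rate.
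\end{abstract}

\section{Introduction}

Convexity has often been proposed as a reason why wide neural networks can be trained well; see, e.g., \cite{Bach, Bengio, dAP, Zhang}. Borkar and Pandit \cite{BP} study a model in which $2N+1$ subnetworks are combined with weights proportional to $\alpha^{|i|}$. Their main theorem \cite[Section IV]{BP} says that as $N\uparrow\infty$ and then $\alpha\uparrow1$, minimizers of the network error approach $\Argmin(g_*)$, where $g_*$ is the convex minorant of the error $g$ of one subnetwork. Their proof, the only earlier one known to us, uses the Shapley--Folkman--Starr theorem, a description of epigraphs by Ces\`aro limits, equicontinuity, and a Tauberian theorem.

This note replaces all of these by two observations. The network error is a positively weighted sum of functions of separate variables, so each component of a minimizer minimizes $g$. And a minimizer of $g$ minimizes $g_*$, because $\min g\le g_*\le g$. Both facts are standard. Our contribution is to notice that they suffice, and that they give the conclusion exactly, before any limit is taken.

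Section II sets up the model. Section III gives a direct treatment of Minkowski sums of epigraphs. It serves only to recover the geometric picture of \cite{BP} as well, and \emph{the proof of the main theorem does not use it}. That proof is in Section IV. Section V comments on the squared error.

\section{Notation}

The model is that of \cite{BP}, with some conventions made explicit.

\begin{enumerate}
\item $D\subset\R^p$ is nonempty, compact and convex. The subnetworks are maps $f_\beta:\R^d\to\R^s$, $\beta\in D$, with $\beta\mapsto f_\beta(x)$ continuous for each $x$. No uniformity in $x$ is needed. Since the error minimized in the theorem of \cite{BP} is real valued, $s=1$ until Section V.

\item For $1\le N\le\infty$ and $\alpha\in(0,1)$, let $I_N:=\{i\in\mathbb{Z}:|i|\le N\}$ and
$$K^\alpha_N(i):=C_N(\alpha)\alpha^{|i|},\quad i\in I_N,$$
where $C_N(\alpha):=\big(\sum_{i\in I_N}\alpha^{|i|}\big)^{-1}$. This constant decreases in both $N$ and $\alpha$, and tends to $0$ as $N\uparrow\infty$ and $\alpha\uparrow1$, jointly or in either order.

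\item The common input $X_n$ and the observed outputs $Y^i_n$ at time $n$ are held fixed. Our statements hold for every realization of them. The network error at $B=(\beta_i)\in D^{I_N}$ is
$$\Phi^{\alpha,n}_N(B):=\sum_{i\in I_N}K^\alpha_N(i)\big(Y^i_n-f_{\beta_i}(X_n)\big).$$
Statements about $N=\infty$ presuppose that this is defined, i.e., that $\sum_iK^\alpha_\infty(i)Y^i_n$ converges.

\item Let $g(\beta):=Y^0_n-f_\beta(X_n)$. Then
\begin{equation}\label{sep}
\Phi^{\alpha,n}_N(B)=c+\sum_{i\in I_N}K^\alpha_N(i)\,g(\beta_i),
\end{equation}
where $c:=\sum_iK^\alpha_N(i)(Y^i_n-Y^0_n)$ does not depend on $B$.

\item For continuous $q:D\to\R$, the \emph{convex minorant} $q_*$ is the pointwise supremum of all convex functions $h\le q$ on $D$. It is itself convex. Replacing $Y^0_n$ by any other output value shifts $g$ and $g_*$ by a constant, so their minimizers do not depend on this choice.

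\item $\Argmin$ is the set of global minimizers, $\co$ the convex hull, and $d_H$ the Hausdorff distance for the Euclidean norm. We write $t^{\pm}:=\max(\pm t,0)$.
\end{enumerate}

\medskip

We quote one textbook fact \cite[Section 17]{Rock}. In the main theorem it is needed only to speak of limit points of averages.

\medskip

\begin{theorem}[Carath\'eodory]\label{cara}
If $A\subset\R^r$, each point of $\co(A)$ is a convex combination of at most $r+1$ points of $A$. In particular, $\co(A)$ is compact if $A$ is.
\end{theorem}

\section{Minkowski sums of truncated epigraphs}

Let $w=(w_1,w_2,\dots)$ be a finite or infinite sequence of nonnegative weights with sum $1$. For a nonempty bounded set $A$ in a Euclidean space and an integer $r\ge1$, put
\begin{align*}
S_w(A)&:=\Big\{\sum_kw_kz_k:\ z_k\in A\Big\},\\
\delta_r(w)&:=\sup_k\Big(w_k-\frac1{r+1}\sum_{l\ge k}w_l\Big)^{+}\le\max_kw_k.
\end{align*}
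Convex combinations can be rounded greedily to points of the weighted Minkowski sum $S_w(A)$.

\medskip

\begin{lemma}\label{greedy}
If $z=\sum_{j=0}^r\lambda_ja_j$ is a convex combination of points $a_j\in A$, then
$$\dist(z,S_w(A))\le r\,\delta_r(w)\diam(A).$$
\end{lemma}

\noindent\textit{Proof} Start with $r+1$ balances $\lambda_0,\dots,\lambda_r$. At step $k$, subtract $w_k$ from a largest balance, say the $j$th, and set $z_k:=a_j$. Just before this step the balances total $\sum_{l\ge k}w_l$, so the largest is at least $\frac1{r+1}\sum_{l\ge k}w_l$. Hence no balance ever falls below $-\delta_r(w)$. The final (or limiting) balances $b_j$ satisfy
$$\sum_jb_j=0,\qquad z-\sum_kw_kz_k=\sum_jb_ja_j.$$
At most $r$ of them are negative, so $\tau:=\sum_jb_j^+=\sum_jb_j^-\le r\delta_r(w)$. Finally, $\sum_jb_ja_j$ is $\tau$ times a difference of two points of $\co(A)$, so its norm is at most $\tau\diam(A)$. \hfill$\Box$

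\medskip

Now let $q:D\to\R$ be continuous and fix $M\ge\max q$. As in \cite{BP}, the \emph{truncated epigraph} is
$$\epi(q):=\{(u,y):u\in D,\ q(u)\le y\le M\},$$
and $\epi(q_*)$ is defined with the same $M$. For any weights $w$,
\begin{multline}\label{lift}
S_w(\epi(q))=\Big\{\Big(\sum_kw_ku_k,\,y\Big):\ u_k\in D,\\
\sum_kw_kq(u_k)\le y\le M\Big\}.
\end{multline}
The inclusion $\subset$ is immediate. For $\supset$, write $y=(1-\theta)\sum_kw_kq(u_k)+\theta M$ with $\theta\in[0,1]$, and take $z_k:=(u_k,(1-\theta)q(u_k)+\theta M)$.

The next lemma is a classical variant of Theorem \ref{cara}, cf.\ \cite[Corollary 17.1.5]{Rock}. We include its proof.

\medskip

\begin{lemma}\label{hull}
$\epi(q_*)$ is the set of convex combinations of at most $p+1$ points of $\epi(q)$. In particular, it is compact.
\end{lemma}

\medskip

\noindent\textit{Proof} Let $h(u)$ be the infimum of $\sum_j\lambda_jq(u_j)$ over finite convex combinations $u=\sum_j\lambda_ju_j$ of points of $D$. Then $h$ is convex and $h\le q$, while $h\ge q_*$ by Jensen's inequality. So $h=q_*$.

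If a combination has more than $p+1$ positive coefficients, there is $t\neq0$ supported on them with $\sum_jt_j=0$ and $\sum_jt_ju_j=0$. Choose its sign so that $\sum_jt_jq(u_j)\le0$. Moving $\lambda$ in the direction $t$ until a coefficient vanishes preserves $u$ and does not increase $\sum_j\lambda_jq(u_j)$. Thus $p+1$ points suffice, and by compactness the infimum is attained. Applying \eqref{lift} to an optimal $\lambda$ represents each $(u,y)\in\epi(q_*)$ as claimed. Conversely, $\epi(q_*)$ is convex and contains $\epi(q)$. \hfill$\Box$

\medskip

\begin{corollary}\label{mink}
Let $(A,A_*)$ be either $(\epi(q),\epi(q_*))$ or $(\Argmin(q),\Argmin(q_*))$. Then $S_w(A)\subset A_*$ and
$$d_H(S_w(A),A_*)\le p\,\delta_p(w)\diam(A).$$
If $\delta_p(w)=0$, then $S_w(A)=A_*$.
\end{corollary}

\medskip

\noindent\textit{Proof} In both cases $A_*$ is compact and convex, and consists of the convex combinations of at most $p+1$ points of $A$. For the first pair this is Lemma \ref{hull}. For the second, restrict that lemma to the points of least height $y=\min q$. Hence $S_w(A)\subset A_*$, and Lemma \ref{greedy} gives the bound. When $\delta_p(w)=0$, its proof represents each $z\in A_*$ exactly. \hfill$\Box$

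\medskip

\begin{remark}
For $k$ equal weights this is the rate $O(1/k)$ used in \cite{BP}, which is due to Shapley, Folkman and Starr \cite{Starr} and to Emerson and Greenleaf \cite{EG}; see the survey \cite{FMMZ}. The idea of drawing on a largest barycentric coordinate is also old. Schneider \cite{Schneider} showed that $A+r\co(A)$ is convex for $A\subset\R^r$. For finite $A\subset\R^r$ and one-sided geometric weights of ratio at least $r/(r+1)$, the identity $S_w(A)=\co(A)$ is in \cite{BMS} for simplices and in \cite[Proposition 2.4]{Sidorov} in general. Lemma \ref{greedy} adapts this idea to arbitrary weights. Minkowski averages of epigraphs were applied to multi-branch networks earlier in \cite{Zhang}.
\end{remark}

\section{Main result}

The theorem of \cite{BP} asserts that any choice of minimizers $\widehat\beta^N$ of $\Phi^{\alpha,n}_N$ tends to $\Argmin(g_*)$ as $N\uparrow\infty$ and then $\alpha\uparrow1$. Since $\widehat\beta^N\in D^{I_N}$ while $\Argmin(g_*)\subset D$, this can be read as a statement about the components of $\widehat\beta^N$, about their Ces\`aro mean, or about their $K^\alpha_N$-weighted mean. The following form covers all three. Let $Q:=\Argmin(g)$, a nonempty compact set.

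\medskip

\begin{theorem}\label{main}
For every $1\le N\le\infty$ and $\alpha\in(0,1)$,
\begin{equation}\label{exact}
\Argmin(\Phi^{\alpha,n}_N)=Q^{I_N},\quad \co(Q)\subset\Argmin(g_*).
\end{equation}
Hence, for any choice of minimizers $\widehat\beta^N$, all components and all weighted means of components lie in $\Argmin(g_*)$. So do all their limit points as $N\uparrow\infty$ and $\alpha\uparrow1$, jointly or in either order. In particular,
$$\lim_{\alpha\uparrow1}\lim_{N\uparrow\infty}\ \max_{|i|\le N}\ \dist\big(\widehat\beta^N_i,\Argmin(g_*)\big)=0.$$
\end{theorem}

\medskip

\noindent\textit{Proof} Let $m:=\min g$. By \eqref{sep},
$$\Phi^{\alpha,n}_N(B)=c+m+\sum_{i\in I_N}K^\alpha_N(i)\big(g(\beta_i)-m\big).$$
The weights are positive, so the last sum is nonnegative and vanishes exactly when every $\beta_i\in Q$. This is the first half of \eqref{exact}.

The constant $m$ is a convex function below $g$, so $m\le g_*\le g$. Therefore $\Argmin(g_*)=\{g_*\le m\}$, which is a convex set containing $Q$. This is the second half.

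The remaining claims follow because $\co(Q)$ is closed and convex and depends on neither $N$ nor $\alpha$. \hfill$\Box$

\medskip

\begin{remark}
Convergence to the set cannot be improved to convergence to a point. If $Q$ contains two points, one may set all components equal to the first for even $N$ and to the second for odd $N$.
\end{remark}

\medskip

Width plays no part in Theorem \ref{main}. It matters for the converse question of how much of the convex problem the network reaches, which Section III answers. Write $\bar B:=\sum_iK^\alpha_N(i)\beta_i$ for the mean parameter, and let
\begin{align*}
E^\alpha_N&:=\{(\bar B,y):B\in D^{I_N},\ \Phi^{\alpha,n}_N(B)-c\le y\le M\},\\
R^\alpha_N&:=\{\bar B:B\in\Argmin(\Phi^{\alpha,n}_N)\},
\end{align*}
where $M\ge\max g$. These are the truncated epigraph of $\Phi^{\alpha,n}_N-c$ and its set of minimizers, expressed in the mean parameter.

\medskip

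\begin{corollary}\label{network}
For $1\le N\le\infty$ and $\alpha\in(0,1)$,
\begin{align*}
d_H\big(E^\alpha_N,\epi(g_*)\big)&\le p\,C_N(\alpha)\diam(\epi(g)),\\
d_H\big(R^\alpha_N,\Argmin(g_*)\big)&\le p\,C_N(\alpha)\diam(Q).
\end{align*}
Both bounds tend to $0$ as $N\uparrow\infty$ and $\alpha\uparrow1$. If $\alpha\ge p/(p+2)$, then $E^\alpha_\infty=\epi(g_*)$ and $R^\alpha_\infty=\Argmin(g_*)$.
\end{corollary}

\medskip

\noindent\textit{Proof} Let $w$ list the weights $K^\alpha_N(i)$ in the order $i=0,1,-1,2,-2,\dots$. Then $E^\alpha_N=S_w(\epi(g))$ by \eqref{sep} and \eqref{lift}, and $R^\alpha_N=S_w(Q)$ by \eqref{exact}. Also $\delta_p(w)\le C_N(\alpha)$. If $N=\infty$ and $\alpha\ge p/(p+2)$, then
$$\sum_{l\ge k}w_l\ge w_k\Big(1+2\sum_{j\ge1}\alpha^j\Big)=\frac{1+\alpha}{1-\alpha}\,w_k\ge(p+1)w_k,$$
so $\delta_p(w)=0$. Now apply Corollary \ref{mink}. \hfill$\Box$

\medskip

\begin{remark}
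The threshold is sharp. Let $D$ be a $p$-simplex and $g$ the distance to its vertex set, so that $g_*\equiv0$. If $\alpha<p/(p+2)$, every point of $R^\alpha_\infty$ has a barycentric coordinate at least $K^\alpha_\infty(0)=\frac{1-\alpha}{1+\alpha}>\frac1{p+1}$. So the centroid $u$ is not in $R^\alpha_\infty$, and $(u,0)$ is not in $E^\alpha_\infty$.
\end{remark}

\section{The Least Mean Square criterion}

Squaring the error destroys the separable form \eqref{sep}, but Lemma \ref{greedy} still applies. Take any $s\ge1$ and samples $n=1,\dots,T$. With $r:=sT$, define the vectors
$$F(\beta):=\big(f_\beta(X_n)\big)_{n\le T},\quad \bar Y:=\Big(\sum_iK^\alpha_N(i)Y^i_n\Big)_{n\le T}$$
in $\R^r$. The empirical mean square error is $T^{-1}L(B)^2$, where $L(B):=\|\bar Y-\sum_iK^\alpha_N(i)F(\beta_i)\|$. Theorem \ref{cara} and Lemma \ref{greedy}, applied to the compact set $A:=F(D)$, give
$$0\le\inf_BL(B)-\dist(\bar Y,\co(A))\le r\,C_N(\alpha)\diam(A).$$
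Thus the optimal value is asymptotically that of a convex problem, namely projection onto $\co(A)$. By the tail estimate in the proof of Corollary \ref{network}, the two values coincide when $N=\infty$ and $\alpha\ge r/(r+2)$.

\medskip

\begin{remark}
All these results concern global minima. If $b$ is a strict local minimizer of $g$ that is not global, then by \eqref{sep} the point $(b,\dots,b)$ is one for $\Phi^{\alpha,n}_N$ at every finite width. We therefore make no claim about stochastic gradient descent, which is discussed in \cite[Section V]{BP} and is not part of the main theorem there.
\end{remark}

\end{document}
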